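\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\A}{\bm{A}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\h}{\bm{h}}
\newcommand{\hx}{\hat{\bm{x}}}

\begin{document}

\title{\Large\bf A Short Proof of Signal Recovery with Impulsive Noise via $\ell_1-\alpha\ell_2$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Ge and Chen proved that $\ell_1-\alpha\ell_2$ $(0<\alpha\le1)$ minimization recovers sparse signals exactly, and nearly sparse signals stably, under the restricted $(\ell_2,\ell_1)$-isometry property. In this paper we give a short, self-contained proof of their results. It rests on one lower bound for $\|\A\h\|_1$, which holds for every vector $\h$ and does not involve $\alpha$. Substituting the usual cone inequality into this bound controls the whole error at once. No decomposition into blocks is needed, and the nonconvex penalty enters only through the triangle inequality. We obtain the three recovery theorems of Li, Ge and Chen, for the equality, $\ell_1$ and Dantzig selector constraints, under a single weaker condition and with smaller constants.
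\end{abstract}

\section{Introduction}\label{s1}

\IEEEPARstart{C}{ompressed} sensing \cite{CRT,D} seeks to determine a sparse or nearly sparse signal $\x\in\mathbb{R}^n$ from $m<n$ linear observations
\begin{equation}\label{model}
\bm{b}=\A\x+\bm{z},
\end{equation}
where $\A\in\mathbb{R}^{m\times n}$ is known and $\bm{z}$ is noise. Finding the sparsest vector that fits the data is intractable, so one minimizes a surrogate for sparsity. The classical surrogate is the $\ell_1$ norm. A nonconvex alternative \cite{YLHX,LY} is
\[
\|\y\|_{\alpha,1-2}=\|\y\|_1-\alpha\|\y\|_2,\qquad 0<\alpha\le1 .
\]
For exact data it leads to the problem
\begin{equation}\label{EX}
\min_{\y\in\mathbb{R}^n}\ \|\y\|_{\alpha,1-2}\quad\text{subject to}\quad \A\y=\bm{b}.
\end{equation}

For impulsive noise, Li, Ge and Chen \cite{LGC} (see also the journal version with Ng \cite{LCGN}) introduced the least absolute deviation model $\ell_1-\alpha\ell_2$-LAD,
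\begin{equation}\label{LAD}
\min_{\y\in\mathbb{R}^n}\ \|\y\|_{\alpha,1-2}\quad\text{subject to}\quad \|\bm{b}-\A\y\|_1\le\eta_1,
\end{equation}
and the model $\ell_1-\alpha\ell_2$-DS, which uses the constraint of the Dantzig selector \cite{CT},
\begin{equation}\label{DS}
\min_{\y\in\mathbb{R}^n}\ \|\y\|_{\alpha,1-2}\quad\text{subject to}\quad \|\A^*(\bm{b}-\A\y)\|_\infty\le\eta_2 .
\end{equation}
Their main theorem \cite[Theorem 2]{LGC} bounds the error of \eqref{LAD} under a restricted isometry property (RIP) of the kind introduced by Chartrand and Staneva \cite{CS}. Its noiseless case is \cite[Theorem 1]{LGC}, and its counterpart for \eqref{DS} is \cite[Theorem 3]{LGC}.

The proof in \cite{LGC} follows the scheme of \cite{CRT,YLHX} and has four stages. The first is a cone inequality for the error, taken from \cite{YSX}. The second is a lower bound for $\|\y\|_{\alpha,1-2}$ in terms of the smallest nonzero entry of $\y$, based on an inequality of \cite{YLHX}. In the third, the error is cut into blocks of decreasing entries and this bound is summed over the blocks, which controls the largest entries of the error. In the fourth, the remaining entries are estimated by completing a square and using the cone inequality again. The later work of Ge and Li \cite{GL} on \eqref{DS} takes the same route, and we know of no shorter proof in the literature. We keep the first stage and replace the other three by one inequality, Lemma~\ref{lem:lower} below.

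Several ingredients of our argument are known. Lemma~\ref{lem:cone} is the cone inequality just mentioned. Lemma~\ref{lem:upper} is a consequence of the sparse representation of a polytope, due to Cai and Zhang \cite[Lemma 1.1]{CZ14} and to Xu and Xu \cite{XX}. We prove both in full. A sparse representation adapted to $\ell_1-\ell_2$ was used under the classical RIP by Ge, Chen and Ng \cite{GCN}. For $\alpha=0$, our recovery condition has the form of Cai and Zhang's condition for nuclear norm minimization \cite[Theorem 2.1]{CZ15}. Lemma~\ref{lem:lower} is a kind of robust null space property \cite[Section 4.3]{FR}, and it is standard to derive such properties from an RIP; see for example \cite{F}. Lower bounds for $\|\A\h\|_2$ were extended from sparse vectors to all vectors in \cite[Lemma 5.1]{O} and \cite[Lemma 2.7]{LM}. What we believe to be new is the proof of Lemma~\ref{lem:lower}, which passes from the largest entries of $\h$ to all of $\h$ with no loss in the constants.

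This paper contributes the following.
\begin{itemize}
\item[(1)] A short proof of \cite[Theorems 1 and 2]{LGC}, under a weaker condition and with smaller constants (Theorems~\ref{thm:exact} and~\ref{thm:lad}).
\item[(2)] An error bound for \eqref{DS} under the same condition, obtained from the same inequality (Theorem~\ref{thm:ds}). It implies \cite[Theorem 3]{LGC} and \cite[Theorem 1]{GL}.
\end{itemize}

We use the following notation. For $S\subseteq\{1,\dots,n\}$, the vector $\x_S$ agrees with $\x$ on $S$ and vanishes on the complement $S^c$. The vector $\x_{\max(s)}$ retains $s$ entries of $\x$ of largest modulus, with ties broken arbitrarily, and
\[
\sigma=\|\x_{-\max(s)}\|_1=\|\x-\x_{\max(s)}\|_1 .
\]
A vector with at most $s$ nonzero entries is called $s$-sparse, and $\A^*$ is the transpose of $\A$.

\section{Exact Recovery via $\ell_1-\alpha\ell_2$ Minimization}\label{s2}

We begin with the isometry constants used in \cite{LGC}.

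\begin{definition}
The $(\ell_2,\ell_1)$-RIP constants of $\A$ of order $r$ are the least numbers $\delta_r^{lb}$ and $\delta_r^{ub}$ for which every $r$-sparse $\y$ satisfies
\[
(1-\delta_r^{lb})\|\y\|_2\le\|\A\y\|_1\le(1+\delta_r^{ub})\|\y\|_2 .
\]
\end{definition}

For the rest of the paper fix $0<\alpha\le1$, an integer $1\le s\le n$, and $k>0$ such that $t=ks$ is an integer. Put
\begin{equation}\label{constants}
L=1-\delta_{s+t}^{lb},\qquad U=1+\delta_t^{ub},\qquad
\gamma=L-\frac{\sqrt s+\alpha}{\sqrt t}\,U .
\end{equation}
The value $\delta_{s+t}^{lb}=1$ is always admissible, so $L\ge0$. Testing the definition on a coordinate vector shows that $L\le U$.

\subsection{Auxiliary Lemmas}

The first lemma is the only place where the penalty is used.

\begin{lemma}\label{lem:cone}
Suppose that $\|\hx\|_{\alpha,1-2}\le\|\x\|_{\alpha,1-2}$. Then $\h=\hx-\x$ and $S=\operatorname{supp}(\x_{\max(s)})$ satisfy
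\begin{equation}\label{cone}
\|\h_{S^c}\|_1\le(\sqrt s+\alpha)\|\h\|_2+2\sigma .
\end{equation}
\end{lemma}

\begin{proof}
The triangle inequality on $S$ and on $S^c$, followed by the hypothesis, gives
\[
\|\h_{S^c}\|_1-\|\h_S\|_1-2\sigma
\le\|\hx\|_1-\|\x\|_1
\le\alpha\big(\|\hx\|_2-\|\x\|_2\big)
\le\alpha\|\h\|_2 .
\]
Now use $\|\h_S\|_1\le\sqrt s\,\|\h\|_2$.
\end{proof}

The next two lemmas extend the upper and the lower RIP bound to vectors that are not sparse.

\begin{lemma}\label{lem:upper}
Every $\bm{v}\in\mathbb{R}^n$ satisfies
\[
\|\A\bm{v}\|_1\le U\max\big\{\sqrt t\,\|\bm{v}\|_\infty,\ \|\bm{v}\|_1/\sqrt t\big\}.
\]
\end{lemma}

\begin{proof}
By homogeneity and convexity, it suffices to prove $\|\A\bm{v}\|_1\le U\sqrt t$ for each vertex $\bm{v}$ of the polytope $\{\|\bm{v}\|_\infty\le1,\ \|\bm{v}\|_1\le t\}$. A vertex cannot have two entries with modulus in $(0,1)$, since a little mass could be shifted between them in either direction. It cannot have exactly one, since then $\|\bm{v}\|_1<t$ by integrality, and that entry could be moved in either direction. So all its entries lie in $\{0,\pm1\}$. Hence it is $t$-sparse, and $\|\A\bm{v}\|_1\le U\|\bm{v}\|_2\le U\sqrt t$.
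\end{proof}

\begin{lemma}\label{lem:lower}
For every $\h\in\mathbb{R}^n$ and every set $S$ with $|S|\le s$,
\begin{equation}\label{lower}
L\|\h\|_2\le\|\A\h\|_1+\frac{U}{\sqrt t}\,\|\h_{S^c}\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $T$ index $t$ entries of $\h$ of largest modulus outside $S$, with $T=S^c$ if $|S^c|<t$. Put $\bm{u}=\h_{S\cup T}$ and $\bm{v}=\h-\bm{u}$. Let $P$ be the larger and $Q$ the smaller of the numbers $\sqrt t\,\|\bm{v}\|_\infty$ and $\|\bm{v}\|_1/\sqrt t$. Since $t\|\bm{v}\|_\infty\le\|\h_T\|_1$ and $\|\bm{v}\|_2^2\le\|\bm{v}\|_\infty\|\bm{v}\|_1$, we have
\[
P+Q\le\|\h_{S^c}\|_1/\sqrt t,\qquad \|\bm{v}\|_2^2\le PQ .
\]
If $\|\h\|_2\le P$, then \eqref{lower} follows from $L\le U$. Otherwise
\[
\|\h\|_2^2\le\|\bm{u}\|_2^2+PQ\le\|\h\|_2\big(\|\bm{u}\|_2+Q\big),
\]
so $\|\h\|_2\le\|\bm{u}\|_2+Q$. The vector $\bm{u}$ is $(s+t)$-sparse, and $\|\A\bm{v}\|_1\le UP$ by Lemma~\ref{lem:upper}. Therefore
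\[
L\|\h\|_2\le\|\A\bm{u}\|_1+UQ\le\|\A\h\|_1+U(P+Q),
\]
which gives \eqref{lower}.
\end{proof}

Substituting \eqref{cone} into \eqref{lower}, we obtain
\begin{equation}\label{master}
\gamma\,\|\hx-\x\|_2\le\|\A(\hx-\x)\|_1+\frac{2U\sigma}{\sqrt t}
\qquad\text{whenever}\quad\|\hx\|_{\alpha,1-2}\le\|\x\|_{\alpha,1-2}.
\end{equation}
Each theorem below comes from \eqref{master} by bounding $\|\A(\hx-\x)\|_1$ with the relevant constraint.

\begin{remark}
The usual decomposition into blocks gives $\|\A\bm{v}\|_1\le U(P+Q)$. Lemma~\ref{lem:upper} needs only $UP$, and the term $UQ$ that is saved pays for replacing $\|\bm{u}\|_2$ by $\|\h\|_2$. Once the full norm $\|\h\|_2$ stands on the left of \eqref{lower}, the term $\alpha\|\h\|_2$ in \eqref{cone} is absorbed directly. For this reason no finer property of $\ell_1-\alpha\ell_2$ is needed.
\end{remark}

\subsection{Exact Recovery under $(\ell_2,\ell_1)$-RIP}

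\begin{theorem}\label{thm:exact}
Let $\x$ be $s$-sparse and $\bm{b}=\A\x$. If $\gamma>0$, that is, if
\begin{equation}\label{cond}
(\sqrt s+\alpha)\big(1+\delta_{ks}^{ub}\big)<\sqrt{ks}\,\big(1-\delta_{(k+1)s}^{lb}\big),
\end{equation}
then $\x$ is the unique minimizer of \eqref{EX}.
\end{theorem}

\begin{remark}\label{rem:cond}
The results of \cite{LGC} are stated in terms of
\[
a=\frac{\sqrt t-\alpha}{\sqrt s+\alpha},\qquad \rho=L-\frac Ua ,
\]
and Theorems 1 and 2 there assume
\begin{equation}\label{oldcond}
a>1,\qquad \delta_{ks}^{ub}+a\,\delta_{(k+1)s}^{lb}<a-1 .
\end{equation}
The second inequality says that $\rho>0$. Since $1/a>(\sqrt s+\alpha)/\sqrt t$, we have $\gamma\ge\rho$. Thus \eqref{oldcond} implies \eqref{cond}, and Theorem~\ref{thm:exact} contains \cite[Theorem 1]{LGC}.
\end{remark}

\section{Stable Recovery via $\ell_1-\alpha\ell_2$ Minimization}\label{s3}

We now allow noise, and $\x$ need not be sparse. In each theorem, part (i) is the bound that our argument gives, and part (ii) is the statement of \cite{LGC}, which follows from (i) by comparing constants.

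\subsection{Stable Recovery under $(\ell_2,\ell_1)$-RIP}

\begin{theorem}\label{thm:lad}
Suppose that the noise in \eqref{model} obeys $\|\bm{z}\|_1\le\eta_1$, and let $\hx$ be any minimizer of \eqref{LAD}.
\begin{itemize}
\item[(i)] If \eqref{cond} holds, then
\begin{equation}\label{ladnew}
\|\hx-\x\|_2\le\frac{2\eta_1}{\gamma}+\frac{2U\sigma}{\gamma\sqrt t}.
\end{equation}
\item[(ii)] If \eqref{oldcond} holds, then for both $j=2$ and $j=k$,
\begin{equation}\label{ladold}
\|\hx-\x\|_2\le\frac{2(2\sqrt k+1)\sqrt s}{(2\sqrt{js}-\alpha)\rho}\,\eta_1
+\frac{2\sigma}{2\sqrt{ks}-\alpha}
\left(\frac{(2\sqrt k+1)U\sqrt s}{\rho(\sqrt{ks}-\alpha)}+1\right).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The bound printed in \cite[Theorem 2]{LGC} is \eqref{ladold} with $j=2$, while the calculation in its proof leads to $j=k$. Theorem~\ref{thm:lad} covers both readings.
\end{remark}

The same condition \eqref{cond} suffices for the Dantzig selector constraint.

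\begin{theorem}\label{thm:ds}
Suppose that the noise in \eqref{model} obeys $\|\A^*\bm{z}\|_\infty\le\eta_2$, and let $\hx$ be any minimizer of \eqref{DS}.
\begin{itemize}
\item[(i)] If \eqref{cond} holds and $d=2\sqrt s+\alpha$, then for every $0<\theta<1$,
\begin{equation}\label{dsnew}
\|\hx-\x\|_2\le\frac1{1-\theta}
\left[\Big(\frac{U}{\gamma\sqrt t}+\frac\theta d\Big)2\sigma
+\frac{d}{2\theta}\,\frac{m\eta_2}{\gamma^2}\right].
\end{equation}
\item[(ii)] Let $\beta=\dfrac{8(2\sqrt{ks}-\alpha)}{17\alpha(2\sqrt k+1)}$. Suppose that $a>2$, $\beta>1$, $a\beta<a+\beta$ and
\begin{equation}\label{olddscond}
(\beta+1)\delta_{ks}^{ub}+a\beta\,\delta_{(k+1)s}^{lb}<a\beta-\beta-1 .
\end{equation}
For $c\in\{17/16,\,17/8\}$ put $\varrho=\dfrac1{2\sqrt k}\Big(\dfrac{c(2\sqrt k+1)U}{a\rho}+1\Big)$. Then $\alpha\varrho<\sqrt s$ and
\begin{equation}\label{dsold}
\|\hx-\x\|_2\le\frac{2\varrho\,\sigma}{\sqrt s-\alpha\varrho}
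+\frac{2(2\sqrt k+1)(U+a\rho)\,ms}{\sqrt k\,(\sqrt s-\alpha\varrho)\,U\rho^2}\,\eta_2 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) with $c=17/16$ is \cite[Theorem 3]{LGC} as printed, where $\beta$ is written $b(s,k;\alpha)$. With $c=17/8$ it is \cite[Theorem 1]{GL}. Part (i) shows that stable recovery does not require the additional restrictions on $a$ and $\beta$.
\end{remark}

\section{Conclusions}\label{s4}

We have derived the three recovery theorems of \cite{LGC} from the single inequality \eqref{master}. Its proof in Section~\ref{s2} splits the error into two pieces and uses the cone inequality once. The result is one sufficient condition, \eqref{cond}, for all three models, together with the simpler error bounds \eqref{ladnew} and \eqref{dsnew} of Section~\ref{s3}. We do not claim that \eqref{cond} is optimal.

\appendices

\section{Proof of Theorem~\ref{thm:exact}}

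\begin{proof}
Let $\hx$ be feasible for \eqref{EX} with $\|\hx\|_{\alpha,1-2}\le\|\x\|_{\alpha,1-2}$. Then $\A(\hx-\x)=\bm{0}$ and $\sigma=0$, so \eqref{master} forces $\hx=\x$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lad}}

\begin{proof}
(i) Both $\x$ and $\hx$ are feasible for \eqref{LAD}, and $\hx$ is a minimizer. Hence $\|\hx\|_{\alpha,1-2}\le\|\x\|_{\alpha,1-2}$ and $\|\A(\hx-\x)\|_1\le2\eta_1$. Now \eqref{master} gives \eqref{ladnew}.

(ii) With $C_j=(2\sqrt k+1)\sqrt s/(2\sqrt{js}-\alpha)$, the right side of \eqref{ladold} equals
\[
C_j\,\frac{2\eta_1}{\rho}+C_k\,\frac{2U\sigma}{\rho(\sqrt t-\alpha)}+\frac{2\sigma}{2\sqrt t-\alpha}.
\]
Clearly $C_k>1$. Also $C_2>1$, because $a>1$ forces $k>1$ and so $2\sqrt k+1>2\sqrt2$. Since $0<\rho\le\gamma$ by Remark~\ref{rem:cond}, this expression dominates the right side of \eqref{ladnew} term by term.
\end{proof}

\section{Proof of Theorem~\ref{thm:ds}}

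\begin{proof}
(i) Put $\h=\hx-\x$. Since $\x$ is feasible for \eqref{DS}, inequalities \eqref{cone} and \eqref{master} apply, and $\|\A^*\A\h\|_\infty\le2\eta_2$. As in \cite{LGC}, the Cauchy--Schwarz and H\"older inequalities give
\[
\|\A\h\|_1^2\le m\langle\A^*\A\h,\h\rangle\le2m\eta_2\|\h\|_1 .
\]
Adding $\|\h_S\|_1\le\sqrt s\,\|\h\|_2$ to \eqref{cone} gives $\|\h\|_1\le d\|\h\|_2+2\sigma$. By the inequality of arithmetic and geometric means,
\[
\|\A\h\|_1\le\frac{\theta\gamma}{d}\|\h\|_1+\frac{dm\eta_2}{2\theta\gamma}
\le\theta\gamma\|\h\|_2+\frac{2\theta\gamma\sigma}{d}+\frac{dm\eta_2}{2\theta\gamma}.
\]
Insert this into \eqref{master}, move $\theta\gamma\|\h\|_2$ to the left, and divide by $(1-\theta)\gamma$ to get \eqref{dsnew}.

(ii) Condition \eqref{olddscond} reads $(\beta+1)U<a\beta L$, that is, $U<a\beta\rho$. Hence $0<\rho\le\gamma\le U$, and $w=U/(a\rho)$ satisfies $0<w<\beta$. Moreover $a\rho=aL-U\le(a-1)U$ and $(a-1)(\beta-1)<1$, so $w\ge1/(a-1)>\beta-1$.

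With $\kappa=1/(2\sqrt k)$, the definitions of $\varrho$ and $\beta$ become
\[
\varrho=c(1+\kappa)w+\kappa,\qquad
\frac{\sqrt s}{\alpha}=\frac{17}8(1+\kappa)\beta+\kappa .
\]
Take $\theta=\alpha\varrho/\sqrt s$. From $17/16\le c\le17/8$ and $w<\beta<w+1$ we get
\[
w\le\varrho,\qquad 1<\frac1\theta\le\frac{2\beta}{w}<2\Big(1+\frac1w\Big).
\]
In particular $\alpha\varrho<\sqrt s$, and part (i) applies with this $\theta$. Since $U/(\gamma\sqrt t)\le w/(\sqrt s+\alpha)$ and $\sqrt s+\alpha\le d\le3\sqrt s$, the coefficients in \eqref{dsnew} satisfy
\[
\frac{U}{\gamma\sqrt t}+\frac\theta d\le\frac{\varrho+\theta}{\sqrt s+\alpha}=\frac{\varrho}{\sqrt s},
\qquad
\frac{d}{2\theta}\le3\sqrt s\Big(1+\frac1w\Big).
\]
On the other hand, the right side of \eqref{dsold} equals
\[
\frac1{1-\theta}\left[\frac{\varrho}{\sqrt s}\,2\sigma
+4(1+\kappa)\sqrt s\Big(1+\frac1w\Big)\frac{m\eta_2}{\rho^2}\right].
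\]
As $\rho\le\gamma$, inequality \eqref{dsnew} implies \eqref{dsold}.
\end{proof}

\end{document}
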